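# SPLITTING WITHOUT A SUM: AN $O(1/k)$ RESOLVENT ALGORITHM FOR VARIATIONAL INCLUSIONS WITH BOUNDED SEPARATELY MONOTONE MAPPINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the inclusion $f\in u+N(u,\dots,u)+W(u)$ in a Hilbert space. Here $W$ is maximal monotone, and $N$ is single-valued, bounded on bounded sets, and monotone and hemicontinuous in each argument separately. The mapping $N$ need not be Lipschitz continuous or a sum of mappings of one argument. We construct a parameter-free splitting algorithm that inverts $N$ in one argument at a time and has error $O(1/k)$ after $k$ sweeps through the arguments. For a fixed number $m\ge2$ of arguments, this order is optimal among deterministic methods in infinite dimension, even for sums. Deterministic methods that only evaluate $N$ cannot improve on the order $k^{-1/2}$. Under Hölder, Lipschitz or cocoercivity conditions the same algorithm converges faster. For a solvable inclusion $0\in N(u,\dots,u)+W(u)$, a variant using two a priori bounds makes both the residual and the disagreement between the arguments $O(1/k)$.

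2020 *Mathematics Subject Classification*: 47H05, 47J22, 47J25, 65K15.

*Key words and phrases*: Variational inclusion; Separately monotone mapping; Partial resolvent; Douglas–Rachford splitting; Oracle complexity.

## 1. Introduction

Resolvent methods replace a difficult variational inclusion by a sequence of simpler ones. In 1994, Hassouni and Moudafi [9] applied them to mixed variational inequalities. In 2000, Huang, Bai, Cho and Kang [12] considered problems in which two operators are coupled through an arbitrary nonlinear mapping. In 2006, Liu, Zhu, Kang and Ume [16] studied a coupling $N(a(u),b(u),c(u))$ of three operators, with a separate condition of monotone type on each argument. Their algorithm evaluates $N$ explicitly. It requires Lipschitz continuity in every argument, together with inequalities among all the constants.

When the coupling is a sum, splitting methods avoid such restrictions by inverting each summand in turn. The scheme of Douglas and Rachford [6] was extended to maximal monotone operators in 1979 by Lions and Mercier [15], and to many summands in 1983 by Spingarn [20]. Accelerated versions have error $O(1/k)$ for strongly monotone problems [4, 5] and residual $O(1/k)$ for monotone ones [13, 14]. We refer to [1, 17] for further results on sums and to [19] for compositions. Schemes that treat a non-additive mapping implicitly in one argument at a time appear in the time integration of differential equations, in the work of van der Houwen and Verwer [11] and of Buvoli and Southworth [3]. We know of no complexity theory for such schemes under separate monotonicity.

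It is therefore natural to ask whether splitting needs a sum. The classical proofs compare each summand at the current iterate with the same summand at a solution. A general coupling has no summands to compare. Indeed, the Douglas–Rachford scheme with a constant step can then stay away from the solution for arbitrarily long, even for uniformly bounded mappings on the real line (Example 5.2).

In this paper we show that the accelerated orders can nevertheless be attained. We assume that $N$ is single-valued, bounded on bounded sets, and monotone and hemicontinuous in each argument.

- For $f\in u+N(u,\dots,u)+W(u)$, an algorithm using no constants of the problem has error $O(1/k)$. It adapts to Hölder, Lipschitz and cocoercive data (Theorems 4.1 and 4.2).
- For a solvable inclusion $0\in N(u,\dots,u)+W(u)$, the residual and the disagreement between the arguments are both $O(1/k)$, provided that bounds for the distance to a solution and for the local size of the data are known (Theorem 4.3).
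- For a fixed number $m\ge2$ of arguments, the first rate is optimal among deterministic methods in infinite dimension, even for sums. Deterministic methods that only evaluate $N$, such as that of [16], are limited to the order $k^{-1/2}$ (Theorem 4.4).

The proof starts from an energy inequality between consecutive iterates, which survives without additivity. This inequality limits the disagreement between the arguments but does not make it decay. We therefore restart with all arguments equal, and use increasing step sizes to remove the resulting residual while creating less disagreement than before. Our subject is the coupling $N$. The mapping $g$, the dependence of $W$ on the solution, and the perturbations considered in [16] are not treated.

## 2. Preliminaries

Let $H$ be a real Hilbert space with norm $|\cdot|$. We give $H^m$ the norm
$$\|x\|=\Big(\frac1m\sum_{i=1}^m|x_i|^2\Big)^{1/2}$$
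and identify $u\in H$ with $(u,\dots,u)$. Thus $\|u\|=|u|$ and $N(u)=N(u,\dots,u)$. Throughout, $W:H\to2^H$ is maximal monotone and $J^W_\lambda=(I+\lambda W)^{-1}$.

We use the following standard facts [2].

- An everywhere defined monotone hemicontinuous mapping is maximal monotone, and so is its sum with $W$.
- If $T$ is maximal monotone, then $J_\lambda^T$ is single-valued and everywhere defined.
- If moreover $Z=T^{-1}(0)\neq\emptyset$, then $|J^T_\lambda u-u|\le\operatorname{dist}(u,Z)$, and $J^T_\lambda u$ converges strongly to the projection $P_Zu$ as $\lambda\to\infty$.

**Definition 2.1.** A mapping $N:H^m\to H$ is *separately monotone* if it is monotone and hemicontinuous in each argument when the others are fixed. It is *bounded* if it maps bounded sets to bounded sets. Given $i$, the points $x_l$ for $l\ne i$, a number $\lambda>0$ and $q\in H$, the *partial resolvent* returns the unique $\xi$ with
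$$\xi+\lambda N(x_1,\dots,x_{i-1},\xi,x_{i+1},\dots,x_m)=q .$$

Given a separately monotone $N$ and $f\in H$, we consider the problems of finding $u\in H$ such that
$$f\in u+N(u,\dots,u)+W(u), \tag{2.1}$$
or such that
$$0\in N(u,\dots,u)+W(u). \tag{2.2}$$

We note two special cases.

(a) If $N(x)=N_1(x_1)+\dots+N_m(x_m)$, then partial resolvents reduce to resolvents of the $N_i$. The problems ask for the resolvent and for a zero of a sum.

(b) If $g=I$ and $W$ has no parameter, the problem of [16] is $f\in u-N_0(a(u),b(u),c(u))+W(u)$. Suppose that $\widetilde N(x)=N_0(a(x_1),b(x_2),c(x_3))$ is hemicontinuous in each argument and that
$$\langle \widetilde N(x)-\widetilde N(x'),x_i-x_i'\rangle\le\xi_i|x_i-x_i'|^2$$
whenever $x,x'$ differ only in the $i$th argument. This is generalized pseudo-contractivity for $\xi_i>0$ and the relaxed Lipschitz condition for $\xi_i<0$. If $\xi=\xi_1+\xi_2+\xi_3<1$, division by $1-\xi$ gives a problem (2.1) with the separately monotone mapping $(\sum_i\xi_ix_i-\widetilde N(x))/(1-\xi)$.

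We fix a starting pair $(\bar u,\bar w)$ with $\bar w\in W(\bar u)$, and put $B(s)=\{x\in H^m:\|x-\bar u\|\le s\}$.

**Definition 2.2.** Let $0\le\alpha\le1$ and $M,L>0$. In the following conditions, $x,x'$ range over the pairs in a given subset of $H^m$ that differ in exactly one argument, the $i$th.

(1) $N$ is *$(\alpha,M)$-Hölder* on the subset if $|N(x)-N(x')|\le\frac Mm|x_i-x_i'|^\alpha$.

(2) $N$ is *$L$-cocoercive* on the subset if $\langle N(x)-N(x'),x_i-x_i'\rangle\ge\frac mL|N(x)-N(x')|^2$.

A bounded mapping is $(0,M)$-Hölder on each ball, for some $M$ depending on the ball.

**Definition 2.3.** The *defect modulus* of $N$ on $B(s)$ is the nonnegative, nondecreasing function
$$\omega_s(t)=\sup\Big\{-\langle N(x)-N(x'),h\rangle-\tfrac12|h|^2:\ x,x'\in B(s),\ h\in H,\ \|x-x'-h\|\le t\Big\}.$$

**Lemma 2.1.** *Let $N$ be separately monotone.*

(a) *The mapping $u\mapsto N(u)$ is monotone.*

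(b) *If $N$ is $(\alpha,M)$-Hölder on $B(2s)$, then $\sqrt{2\omega_s(t)}\le(4Mt)^{1/(2-\alpha)}+t$. If $\alpha=0$, then also $\omega_s(t)\le Mt$.*

(c) *If $N$ is $L$-cocoercive on $B(2s)$, then $\omega_s(t)\le Lt^2/4$.*

(d) *If $\gamma>0$, $x,x'\in B(s)$ and $\|x-x'\|\le\gamma$, then $|N(x)-N(x')|\le\gamma/2+\omega_s(2\gamma)/\gamma$.*

*Proof.* Let $x,x',h$ be as in Definition 2.3. Put $t_i=x_i-x_i'-h$ and
$$D_i=N(x_1,\dots,x_i,x'_{i+1},\dots,x'_m)-N(x_1,\dots,x_{i-1},x'_i,\dots,x'_m).$$
All the points occurring here lie in $B(2s)$. We have $\langle D_i,x_i-x_i'\rangle\ge0$ and
$$-\langle N(x)-N(x'),h\rangle=\sum_i\langle D_i,t_i\rangle-\sum_i\langle D_i,x_i-x_i'\rangle. \tag{2.3}$$
For diagonal points and $h=x-x'$, all the $t_i$ vanish. This gives (a).

In case (b), put $v=t+|h|\ge\|x-x'\|$. By the inequalities of Cauchy–Schwarz and Jensen, (2.3) is at most $Mtv^\alpha$. This gives $\omega_s(t)\le Mt$ when $\alpha=0$. Since $|h|^2\ge v^2/2-t^2$, in general
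$$\omega_s(t)\le\sup_{v\ge0}\big(Mtv^\alpha-\tfrac14v^2\big)+\tfrac12t^2\le\tfrac14(4Mt)^{2/(2-\alpha)}+\tfrac12t^2 ,$$
which proves (b).

In case (c), (2.3) is at most $\sum_i(|D_i||t_i|-\frac mL|D_i|^2)\le Lt^2/4$.

For (d), take $h$ of length $\gamma$ in the direction of $N(x')-N(x)$ in Definition 2.3. ∎

**Lemma 2.2.** *If $N$ is bounded and separately monotone, then $u\mapsto N(u)+W(u)$ is maximal monotone.*

*Proof.* We show by induction on $m$ that $x^k\to x$ implies $N(x^k)\rightharpoonup N(x)$. The case $m=0$ is trivial. Let $\nu$ be a weak cluster point of the bounded sequence $N(x^k)$. For each $\xi\in H$,
$$\langle N(x^k)-N(\xi,x_2^k,\dots,x_m^k),\,x_1^k-\xi\rangle\ge0 .$$
By the induction hypothesis, $\langle\nu-N(\xi,x_2,\dots,x_m),x_1-\xi\rangle\ge0$. Maximality in the first argument gives $\nu=N(x)$.

Thus $u\mapsto N(u)$ is hemicontinuous. It is monotone by Lemma 2.1(a), and the result follows. ∎

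## 3. Splitting Algorithms with Partial Resolvents

In this section $N$ is only assumed to be separately monotone. A *state* for (2.1) is a triple $(x,y,w)$ with $x\in H^m$, $y\in H$ and $w\in W(y)$. Its *residual* and *gap* are
$$r=y+N(x)+w-f,\qquad G=\|x-y\|.$$
The state is *diagonal* if $G=0$. Solutions of (2.1) correspond to diagonal states with $r=0$.

For two states with $x,x'\in B(s)$, Definition 2.3 with $h=y-y'$ and the monotonicity of $W$ give
$$\langle r-r',y-y'\rangle\ge\tfrac12|y-y'|^2-\omega_s(G+G'). \tag{3.1}$$

A *sweep* with step $\rho>0$ and predictor $p\in H$ transforms $(x,y,w)$ into $(x',y',w')$ as follows. Put $\nu_0=N(x)$. For $i=1,\dots,m$, find $x_i'$ such that
$$x_i'=y+p-m\rho(\nu_i-\nu_{i-1}),\qquad \nu_i=N(x_1',\dots,x_i',x_{i+1},\dots,x_m). \tag{3.2}$$
Then find $y'$ and $w'\in W(y')$ such that
$$y'-y=p-\rho(r'-r). \tag{3.3}$$
Each equation (3.2) is solved by one partial resolvent, which also yields $\nu_i$. Equation (3.3) is solved by
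$$y'=J^W_{\rho/(1+\rho)}\Big(\frac{y+p+\rho(r+f-\nu_m)}{1+\rho}\Big).$$

**Lemma 3.1.** *Every sweep satisfies*
$$G'^2+(1+2\rho)|y'-y|^2\le G^2+|p|^2. \tag{3.4}$$

*Proof.* Put $g_i=x_i-y$, $e_i=x_i'-y$ and $d=y'-y$. The values $\nu_i$ and $\nu_{i-1}$ are taken at points that differ only in the $i$th argument. Hence (3.2) gives $\langle p-e_i,e_i-g_i\rangle\ge0$, and therefore
$$|p|^2+|g_i|^2-|e_i|^2=|p+g_i-e_i|^2+2\langle p-e_i,e_i-g_i\rangle\ge0 .$$
Averaging over $i$, we obtain $\|e\|^2\le G^2+|p|^2$.

By (3.2) and (3.3), the mean of the $e_i$ is
$$\bar e=p-\rho(\nu_m-\nu_0)=d+\rho(d+w'-w).$$
Since $x_i'-y'=e_i-d$ and $W$ is monotone,
$$\|e\|^2=G'^2+|d|^2+2\langle\bar e-d,d\rangle\ge G'^2+(1+2\rho)|d|^2 .\qquad∎$$

We combine sweeps in two ways. Let $K\ge1$ be an integer.

The *closing run* $\mathsf C_K$ performs, for $j=K,K-1,\dots,2$, a sweep with $\rho=3/j$ and $p=-\rho r$. It then keeps $x$ and replaces $(y,w)$ by
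$$y'=J_1^W(f-N(x)),\qquad w'=f-N(x)-y'.$$
We count this last operation as a sweep.

**Lemma 3.2.** *Apply $\mathsf C_K$ to a state $(x^0,y_0,w_0)$ with gap $G_0$ and residual $r_0$, and put $P=(G_0^2+9|r_0|^2/K^2)^{1/2}$. The output satisfies*
$$r=0,\qquad G\le\tfrac43P,\qquad |y-y_0|\le KP .$$
*In particular, if the input is diagonal, then $G\le4|r_0|/K$ and $|y-y_0|\le3|r_0|$.*

*Proof.* When $p=-\rho r$, equation (3.3) reads $y'-y=-\rho r'$. For $j\ge2$,
$$(j+6)(j-1)^2-j^3=(4j-3)(j-2)\ge0 ,$$
so $(1+6/j)j^{-2}\ge(j-1)^{-2}$. Thus (3.4) gives
$$G'^2+\frac{9|r'|^2}{(j-1)^2}\le G^2+\frac{9|r|^2}{j^2}.$$
All these quantities are therefore at most $P^2$. By (3.4), each sweep moves $y$ by at most $P$.

Before the last operation, $G\le P$ and $|r|\le P/3$. That operation makes the residual zero and satisfies $(y-y')+(w-w')=r$. Hence $|y-y'|\le|r|\le P/3$, and the assertions follow. ∎

The *anchored run* $\mathsf A_K$ starts from a diagonal state $(y_0,y_0,w_0)$. For $k=0,\dots,K-1$, it performs a sweep with
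$$\rho_k=\frac{(k+1)(k+2)}{K^3},\qquad p_k=-\rho_kr_k-\frac2{k+3}(y_k-y_0).$$
The next lemma is the main estimate. It permits a large initial residual, such as arises when a state is moved back to the diagonal.

**Lemma 3.3.** *Let $(y_0,y_0,w_0)$ be a diagonal state and let $0<\gamma\le\sigma$. Suppose that*

(i) $|r_0|\le2\sigma^2/\gamma$;

(ii) *every state with $G\le\gamma$ and $|y-y_0|\le2\sigma$ satisfies $\langle r,y-y_0\rangle\ge-\sigma^2$.*

*If $K\ge200\sigma/\gamma$, then $\mathsf A_K$ followed by $\mathsf C_K$ produces a state with*
$$r=0,\qquad G\le\gamma/4,\qquad|y-y_0|\le39\sigma .$$

*Proof.* Put $z_k=y_k-y_0$ during the anchored run. By (3.3),
$$z_{k+1}=\frac{k+1}{k+3}z_k-\rho_kr_{k+1}. \tag{3.5}$$
For $k\ge1$ we have $\rho_k/\rho_{k-1}=(k+2)/k$, so (3.5) gives $-\rho_kr_k=\frac{k+2}kz_k-z_{k-1}$. Consequently
$$p_k=(z_k-z_{k-1})+\frac{6}{k(k+3)}z_k .$$
Let $E_k=(G_k^2+|z_k-z_{k-1}|^2)^{1/2}$. Lemma 3.1, the triangle inequality and (i) give
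$$E_1\le\frac{2|r_0|}{K^3}\le\frac{\sigma}{50K^2},\qquad E_{k+1}\le E_k+\frac{6|z_k|}{k(k+3)}\quad(k\ge1). \tag{3.6}$$

We claim that, for $1\le k\le K$,
$$E_k\le\frac{10\sigma}K,\qquad |z_k|^2\le2\sigma^2\sum_{l<k}\rho_l=\frac{2\sigma^2k(k+1)(k+2)}{3K^3}. \tag{3.7}$$
Since $K\ge200$, the second bound implies $|z_k|\le\sigma$.

Let $0\le k<K$, and suppose that (3.7) holds for the indices $1,\dots,k$. For $1\le l\le k$,
$$\frac{6|z_l|}{l(l+3)}\le6\sqrt{2/3}\;\sigma K^{-3/2}l^{-1/2}\le4.9\,\sigma K^{-3/2}l^{-1/2}.$$
Since $\sum_{l\le K}l^{-1/2}\le2\sqrt K$, it follows from (3.6) that $E_{k+1}\le10\sigma/K\le\gamma$. Thus $G_{k+1}\le\gamma$ and $|z_{k+1}|\le2\sigma$, so (ii) applies to the new state. Taking the inner product of (3.5) with $z_{k+1}$, we get
$$|z_{k+1}|^2\le|z_k||z_{k+1}|+\rho_k\sigma^2 .$$
Hence $|z_{k+1}|^2\le|z_k|^2+2\rho_k\sigma^2$, which proves the claim.

By (3.5) and (3.7),
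$$\rho_{K-1}|r_K|\le|z_K-z_{K-1}|+\frac{2|z_{K-1}|}{K+2}\le\frac{12\sigma}K .$$
As $\rho_{K-1}\ge1/K$, we have $|r_K|\le12\sigma$. Lemma 3.2 now applies with
$$P\le\frac{\sqrt{100+9\cdot144}\,\sigma}K\le\frac{37.5\,\sigma}K .$$
The output has $r=0$, $G\le50\sigma/K\le\gamma/4$ and $|y-y_0|\le\sigma+37.5\sigma$. ∎

These lemmas lead to the following algorithms.

**Algorithm 3.1** (for problem (2.1)). Let $R=|\bar u+N(\bar u)+\bar w-f|$. We assume $R>0$, since otherwise $\bar u$ is a solution. Put $\gamma_j=4^{1-j}R$, and call a state *$j$-admissible* if
$$r=0,\qquad G\le\gamma_j,\qquad|y-\bar u|\le3R .$$
Obtain $(x^0,u_0,w_0)$ by applying $\mathsf C_1$ to $(\bar u,\bar u,\bar w)$. At stage $j\ge1$, proceed as follows.

1. For $K=1,2,4,\dots,4^j$, apply $\mathsf A_K$ and then $\mathsf C_K$, starting each time from the diagonal state $(u_{j-1},u_{j-1},w_{j-1})$. Stop at the first $j$-admissible output.
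2. If no output is $j$-admissible, apply $\mathsf C_{4^j}$ to $(\bar u,\bar u,\bar w)$.

Denote the resulting state by $(x^j,u_j,w_j)$.

**Algorithm 3.2** (for problem (2.2)). Choose $D,M>0$ and numbers $1=\eta_0\ge\eta_1\ge\cdots$ with $\eta_{j+1}\ge\eta_j/2$. Put $\lambda_j=2^jD/M$, and consider the problems
$$\bar u\in u+\lambda_jN(u)+\lambda_jW(u), \tag{$P_j$}$$
which are of the form (2.1). A triple $(x,y,w)$ with $w\in W(y)$ is regarded as the state $(x,y,\lambda_jw)$ for $(P_j)$.

Obtain $(x^0,u_0,w_0)$ by applying $\mathsf C_4$ for $(P_0)$ to $(\bar u,\bar u,\bar w)$. Obtain $(x^{j+1},u_{j+1},w_{j+1})$ from $(u_j,u_j,w_j)$ by applying $\mathsf A_K$ and then $\mathsf C_K$ for $(P_{j+1})$, where $K=\lceil600\cdot2^j/\eta_j\rceil$.

**Remark 3.1.** If $N$ is a sum, sweeps with constant $\rho$ and $p=-\rho r$ form the Douglas–Rachford method in a product space [15, 20]. In that case (3.4) is a variant of the known monotonicity of its residual [10]. The use of the factor $1+2\rho$ to vary the step goes back to [4, 5], where the primal steps decrease; in $\mathsf C_K$ they increase. Anchoring at the initial point is due to Halpern [8], and its analysis through consecutive iterates appears in [13, 14].

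## 4. Existence and Convergence

We first bound the error and the cost of Algorithm 3.1 in terms of the defect modulus, which the algorithm does not need to know.

**Theorem 4.1.** *Let $N$ be separately monotone.*

(a) *Stage $j$ of Algorithm 3.1 uses at most $5\cdot4^j$ sweeps and returns a $j$-admissible state. In particular,*
$$f\in u_j+N(x^j)+W(u_j),\qquad\|x^j-u_j\|\le4^{1-j}R .$$

(b) *Suppose also that $N$ is bounded, and put $\omega=\omega_{50R}$. Then (2.1) has a unique solution $u^*$, and*
$$|u_j-u^*|\le\sqrt{2\omega(\gamma_j)}\longrightarrow0 . \tag{4.1}$$
*The number of sweeps in stage $j\ge1$ is at most*
$$1600\max\Big\{1,\frac{\sqrt{\omega(2\gamma_{j-1})}}{\gamma_{j-1}}\Big\}. \tag{4.2}$$

*Proof.* (a) By Lemma 3.2, the initial state is $0$-admissible and the output of step 2 is $j$-admissible. The trials in step 1 up to a given $K$ use fewer than $4K$ sweeps in total. Step 2 uses $4^j$ sweeps.

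(b) Existence and uniqueness follow from Lemma 2.2, and strong monotonicity gives $|u^*-\bar u|\le R$. Comparing with the solution in (3.1), we see that every state with $r=0$ and $x\in B(50R)$ satisfies
$$|y-u^*|^2\le2\omega(G). \tag{4.3}$$
Admissible states have $x\in B(7R)$. Lemma 2.1(b) gives $\omega(t)\to0$ as $t\to0$. This proves (4.1).

Fix $j\ge1$, and put
$$\gamma=\gamma_{j-1},\qquad \sigma=\max\{\gamma,\sqrt{\omega(2\gamma)}\}.$$
We must bound the cost by $1600\sigma/\gamma$. If $\sigma>R$, part (a) bounds it by $5\cdot4^j=80R/\gamma<80\sigma/\gamma$.

Suppose that $\sigma\le R$. We check the hypotheses of Lemma 3.3 with $y_0=u_{j-1}$. The diagonal state has residual $r_0=N(u_{j-1})-N(x^{j-1})$. By Lemma 2.1(d),
$$|r_0|\le\gamma/2+\sigma^2/\gamma\le2\sigma^2/\gamma ,$$
which is (i). A state with $G\le\gamma$ and $|y-y_0|\le2\sigma$ has $x\in B(6R)$. Comparing it with $(x^{j-1},u_{j-1},w_{j-1})$ in (3.1), we obtain
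$$\langle r,y-y_0\rangle\ge-\omega(2\gamma)\ge-\sigma^2 ,$$
which is (ii).

Thus every trial with $K\ge200\sigma/\gamma$ gives $r=0$, $G\le\gamma_j$ and $x\in B(43R)$. By (4.3), $|y-u^*|\le\sqrt2\,\sigma\le\sqrt2\,R$. Hence $|y-\bar u|\le3R$, and the output is $j$-admissible.

If $4^j\ge200\sigma/\gamma$, step 1 therefore stops with $K<400\sigma/\gamma$, at a cost below $1600\sigma/\gamma$. Otherwise the cost is at most $5\cdot4^j<1000\sigma/\gamma$. ∎

**Theorem 4.2.** *Let $N$ be bounded and separately monotone, and let $\varepsilon>0$. Let $k(\varepsilon)$ be the number of sweeps that Algorithm 3.1 needs to reach an index from which on $|u_j-u^*|\le\varepsilon$. The following hold with an absolute constant $C$.*

(a) *If $N$ is $(\alpha,M)$-Hölder on $B(100R)$ with $0\le\alpha<1$, then*
$$k(\varepsilon)\le\frac C{1-\alpha}\Big(1+\frac M{\varepsilon^{1-\alpha}}\Big)+C\log\Big(2+\frac R\varepsilon\Big).$$
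*The hypothesis always holds with $\alpha=0$ and some $M$. Hence the error after $k$ sweeps is always $O(1/k)$.*

(b) *If $N$ is $(1,M)$-Hölder on $B(100R)$, then*
$$k(\varepsilon)\le C(1+M)\log\big(2+(1+M)R/\varepsilon\big).$$

(c) *If $N$ is $L$-cocoercive on $B(100R)$, then*
$$k(\varepsilon)\le C(1+\sqrt L)\log\big(2+(1+\sqrt L)R/\varepsilon\big).$$

*Proof.* In cases (a) and (b), put
$$\kappa=\frac M{\varepsilon^{1-\alpha}},\qquad t_*=\frac{\varepsilon}{16(1+\kappa)}.$$
Then $4Mt_*\le(\varepsilon/2)^{2-\alpha}$, so Lemma 2.1(b) gives $\sqrt{2\omega(t_*)}\le\varepsilon$. Let $J$ be the first index with $\gamma_J\le t_*$. By (4.1), the required accuracy holds for all $j\ge J$. Moreover,
$$J=O\big(\log(2+(1+\kappa)R/\varepsilon)\big).$$

The function $(Mt)^{1/(2-\alpha)}/t$ is proportional to $t^{-(1-\alpha)/(2-\alpha)}$, and at $t_*$ it is at most $16(1+\kappa)$. For $l<J$ we have $\gamma_l>4^{J-1-l}t_*$. By (4.2) and Lemma 2.1(b), the total cost up to stage $J$ is
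$$O\Big(1+J+(1+\kappa)\sum_{i=0}^{J-1}4^{-i(1-\alpha)/(2-\alpha)}\Big).$$
The sum is $O(1/(1-\alpha))$ for $\alpha<1$ and equals $J$ for $\alpha=1$. Since $\log(1+\kappa)\le\kappa$, this proves (a) and (b).

In case (c), take $t_*=\varepsilon/(1+\sqrt L)$. By Lemma 2.1(c), $\sqrt{2\omega(t_*)}\le\varepsilon$ and every stage costs $O(1+\sqrt L)$ sweeps. ∎

We next remove the strongly monotone term.

**Theorem 4.3.** *Let $N$ be bounded and separately monotone, and suppose that the solution set $Z$ of (2.2) is nonempty. In Algorithm 3.2, choose $D\ge\operatorname{dist}(\bar u,Z)$ and $M\ge|N(\bar u)+\bar w|$ so that $N$ is $(0,M)$-Hölder on $B(250D)$. Then $(x^j,u_j,w_j)$ is obtained after at most $1202\cdot2^j/\eta_j$ sweeps, and*
$$w_j\in W(u_j),\qquad|N(x^j)+w_j|\le\frac{3M}{2^j},\qquad\|x^j-u_j\|\le\frac{\eta_jD}{2^j}. \tag{4.4}$$
*Thus, if $\eta_j\equiv1$, the residual is $O(M/k)$ and the gap is $O(D/k)$ after $k$ sweeps. If instead $\eta_j\to0$, however slowly, then $u_j$ converges strongly to $P_Z\bar u$.*

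*Proof.* Let $v_j$ be the solution of $(P_j)$. By Lemma 2.2 and the facts recalled in Section 2, $|v_j-\bar u|\le D$ and $v_j\to P_Z\bar u$. In this proof, put $\gamma_j=\eta_j2^{-j}D$.

By Lemma 2.1(b), the defect modulus of $\lambda_jN$ on $B(125D)$ is at most $2^jDt$. We prove by induction that $(x^j,u_j,w_j)$ has residual zero for $(P_j)$, has gap at most $\gamma_j$, and satisfies $x^j\in B(125D)$. By (3.1), these properties imply
$$|u_j-v_j|\le\sqrt{2\eta_j}\,D,\qquad|u_j-\bar u|\le2.5D. \tag{4.5}$$

For $j=0$, the initial residual has norm $\lambda_0|N(\bar u)+\bar w|\le D$. Lemma 3.2 gives the three properties.

Assume them for $j$. Regarded as a state for $(P_{j+1})$, the triple $(x^j,u_j,w_j)$ has residual $\bar u-u_j$, of norm at most $2.5D$. The defect modulus for $(P_{j+1})$ at $2\gamma_j$ is at most $4D^2$. We apply Lemma 3.3 to $(P_{j+1})$ with
$$y_0=u_j,\qquad\gamma=\gamma_j,\qquad\sigma=3D .$$
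By Lemma 2.1(d), the diagonal state satisfies
$$|r_0|\le2.5D+\gamma/2+4D^2/\gamma\le7D^2/\gamma ,$$
which gives (i). A state with $G\le\gamma$ and $|y-u_j|\le6D$ has $x\in B(10D)$. Hence (3.1) gives
$$\langle r,y-u_j\rangle\ge\tfrac12|y-u_j|^2-2.5D|y-u_j|-4D^2\ge-9D^2 ,$$
which is (ii).

The output therefore has residual zero and gap at most $\gamma_j/4\le\gamma_{j+1}$. It also satisfies $\|x^{j+1}-\bar u\|\le D+117D+2.5D<125D$. This completes the induction.

Since $N(x^j)+w_j=(\bar u-u_j)/\lambda_j$, both (4.4) and the strong convergence follow from (4.5). The number of sweeps is
$$4+2\sum_{l<j}\lceil600\cdot2^l/\eta_l\rceil\le1202\cdot2^j/\eta_j .\qquad∎$$

Finally, we show that the order in Theorem 4.2(a) cannot be improved and that partial resolvents are needed to reach it. A *call* is one evaluation of $N$ or one partial resolvent. A deterministic method knows $f$ and $W$, chooses each call from the earlier answers, and returns a point $\hat u$.

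The proof uses the resisting oracle technique of Nemirovsky and Yudin [18]. Part (a) adapts the chain constructions of [21, 22]. Part (b) is the classical example of [18], smoothed locally as in [7].

**Theorem 4.4.** *Let $H=\ell^2$, $W=0$, $m\ge2$, $M>0$ and $k\ge1$. Consider any deterministic method for (2.1) that makes at most $k$ calls.*

(a) *For each $0\le\alpha<1$, there are $f$ and a separately monotone sum $N$, which is $(\alpha,M)$-Hölder on $H^m$, such that*
$$|\hat u-u^*|\ge\frac12\Big(\frac M{288k}\Big)^{1/(1-\alpha)} .$$

(b) *If all calls are evaluations, there is a separately monotone sum $N$, which is $(0,M)$-Hölder on $H^m$, such that $|\hat u-u^*|\ge M/(5\sqrt k)$ for $f=0$.*

*Proof.* (a) For a skew-adjoint operator $S$ of norm at most one, put
$$F_S(v)=\chi(|v|)Sv+4\zeta(v),$$
where
$$\chi(t)=\min\{1,(2-t/2)_+\},\qquad\zeta(v)=\min\{3,(|v|-1)_+\}\frac v{|v|},\qquad\zeta(0)=0 .$$
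The mapping $\zeta$ is the gradient of a convex radial function, and its derivative is at least $\frac12I$ for $2<|v|<4$. The symmetric part of the derivative of $\chi(|v|)Sv$ is at least $-2I$ in that region, and it vanishes for $|v|<2$ and for $|v|>4$. Hence $F_S$ is monotone.

The mapping $F_S$ equals $S$ on the unit ball, is bounded by $16$, and is $7$-Lipschitz. In particular, $|F_S(v)-F_S(v')|\le32|v-v'|^\alpha$.

Let $e_1,e_2,\dots$ be an orthonormal sequence, to be chosen below. For $1\le i\le m$, put
$$S_iv=\sum_{j\equiv i\ (\mathrm{mod}\ 2)}\big(\langle v,e_{j+1}\rangle e_j-\langle v,e_j\rangle e_{j+1}\big).$$
Let $m_i\ge m/3$ be the number of indices in $\{1,\dots,m\}$ with the parity of $i$. Set
$$n=4k+2,\qquad q=1-\frac1n,\qquad\ell=\frac q{1-q^2}\le\frac n2,\qquad s=\Big(\frac M{48n}\Big)^{1/(1-\alpha)},$$
and define
$$N(x)=\ell s\sum_{i=1}^m\frac1{m_i}F_{S_i}(x_i/s).$$
This mapping is separately monotone and $(\alpha,M)$-Hölder.

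Let $u^*=b\sum_{j\ge1}q^je_j$, where $b>0$ is chosen so that $|u^*|=s$. Then $N(u^*)=\ell(S_1+S_2)u^*$. Since $\ell(q^{-1}-q)=1$,
$$u^*+N(u^*)=\ell b\,e_1 .$$
We fix $e_1$ in advance and take $f=\ell b\,e_1$.

Suppose that $e_1,\dots,e_t$ have been chosen when a call is made. Let $V$ be the span of these vectors and of all vectors submitted so far, including those in the present call. All later $e_j$ will be orthogonal to $V$. Choose $e_{t+1}$ and $e_{t+2}$ accordingly.

Each $F_{S_i}$ maps $V$ into $V_1=V+\mathbb Re_{t+1}$. It also leaves invariant one of the spaces $V_1$ and $V_1+\mathbb Re_{t+2}$. The equation for a partial resolvent can therefore be solved inside that space. By uniqueness, the answer to either kind of call does not depend on the vectors $e_j$ with $j>t+2$.

After $k$ calls, at most $2k+1=n/2$ vectors have been chosen. Choose the remaining ones orthogonal also to $\hat u$. Then
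$$|\hat u-u^*|\ge sq^{n/2}\ge s/2 .$$
Since $n\le6k$, this proves (a).

(b) For orthonormal $e_1,\dots,e_{2k}$ and $\eta>0$, put
$$\varphi(v)=\max_{1\le j\le2k}(\langle e_j,v\rangle-j\eta).$$
Let $F$ be the gradient of the Moreau envelope of $\varphi$ with parameter $\eta/2$. It is continuous and monotone, and $|F|\le1$. Thus $N(x)=\frac M{2m}\sum_iF(x_i)$ is separately monotone and $(0,M)$-Hölder.

The value $F(v)$ is determined by $\varphi$ on the ball of radius $0.6\eta$ about $v$. If $v\perp e_j$ for all $j\ge t$, no index $j>t$ attains the maximum on that ball. At the $t$th call, choose $e_t$ orthogonal to all vectors submitted so far. The answer then depends only on $e_1,\dots,e_t$. At the end, choose $e_{k+1},\dots,e_{2k}$ orthogonal to all submitted vectors and to $\hat u$.

The coordinates $\langle u^*,e_j\rangle$ do not depend on the choice of the orthonormal vectors. As $\eta\to0$, they tend to the coordinates $-M/(4k)$ of the minimizer of $\frac12|v|^2+\frac M2\max_j\langle e_j,v\rangle$. If $\eta$ is fixed small enough in advance, the last $k$ coordinates give $|\hat u-u^*|\ge M/(5\sqrt k)$. ∎

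**Remark 4.1.** A sweep uses at most $m$ calls, and Algorithm 3.1 needs one further evaluation per stage. In the example of Theorem 4.4(a), the start $\bar u=0$ gives $R\le s\sqrt n$, so the logarithm in Theorem 4.2(a) is of lower order there. Thus, for fixed $m\ge2$ and $\alpha<1$, the term $M/\varepsilon^{1-\alpha}$ is optimal up to a constant factor, and it is the same for sums and for general separately monotone mappings. We do not claim that the dependence on $m$ or the numerical constants are optimal.

## 5. Examples

The first example gives non-additive mappings with simple partial resolvents. The second shows that the classical scheme with a constant step has no guarantee like that of Theorem 4.2(a).

**Example 5.1.** Let $b_1,\dots,b_n\in H$, and let $\phi_l:\mathbb R^m\to\mathbb R$ be continuous and nondecreasing in each variable. Then
$$N(x)=\sum_{l=1}^n\phi_l\big(\langle b_l,x_1\rangle,\dots,\langle b_l,x_m\rangle\big)\,b_l$$
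is bounded and separately monotone.

For instance, take $m\ge2$ and $\phi_l(t)=\prod_i(t_i)_+$. Then $N$ is in general neither a sum nor globally Lipschitz continuous. Its diagonal is the gradient of $\frac1{m+1}\sum_l\langle b_l,u\rangle_+^{m+1}$, while each partial resolvent only requires the minimization of a strongly convex piecewise quadratic function.

**Example 5.2.** Let $H=\mathbb R$, $m=2$, $W=0$ and $f=0$. For $0<\eta\le1$, put
$$N_\eta(x_1,x_2)=\max\Big\{-3,\ \min\Big\{3,\frac{x_1+3x_2}\eta\Big\}\Big\}.$$
This mapping is separately monotone and $(0,12)$-Hölder, and the solution of (2.1) is $u^*=0$. Start at $\bar u=1$, so that $R=4$. By Theorem 4.2(a), Algorithm 3.1 has error $O(1/k)$ uniformly in $\eta$.

Now use the Douglas–Rachford sweeps $\rho=1$, $p=-r$ from the same diagonal state. As $\eta\to0$, the sections of $N_\eta$ graph-converge to those of $3\operatorname{Sign}(x_1+3x_2)$, where $\operatorname{Sign}0=[-1,1]$. Their resolvents converge locally uniformly, so any fixed number of sweeps converges to the sweeps for this limit.

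In the limit, the first sweep gives
$$x=(-3,1),\qquad(\nu_0,\nu_1,\nu_2)=(3,3,1),\qquad y_1=0 .$$
Every later sweep gives
$$x=(-3,1),\qquad(\nu_0,\nu_1,\nu_2)=(1,2,1),\qquad y_{l+1}=\frac{y_l-1}2 .$$
Thus $y_l=-1+2^{1-l}$, which converges to $-1$ and not to $u^*$. Consequently, for every $k\ge2$ there is an $\eta>0$ such that the Douglas–Rachford iterates for $N_\eta$ satisfy $|y_l-u^*|\ge0.4$ for all $2\le l\le k$.
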